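# STOCHASTIC PROGRAMMING DUALITY IN CONTINUOUS TIME: $\mathcal L^\infty$ MULTIPLIERS FOR SINGULAR CONTROLS, WITH AN APPLICATION TO TRANSACTION COSTS

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study convex stochastic programs on a finite continuous time interval. The decision is a predictable nondecreasing process, the constraints hold almost surely, and the cost has an integrable lower bound. The data are lower semicontinuous functions of the decision at countably many stopping times. Here Korf's condition of direction-free feasibility, read literally, no longer excludes a duality gap. We replace it by the condition that, on some partition by stopping times, no direction of recession is realized even by a strategy that may restart. This is necessary and sufficient for every feasible program with the given recession cone to have both a solution and no duality gap with $\mathcal L^\infty$ multipliers. We deduce a Dalang–Morton–Willinger theorem, with bounded densities and no credit limit, for continuous positive prices under small proportional transaction costs. We also show that a sticky càdlàg process with no jumps at predictable times is uniformly close to a martingale under an equivalent measure with bounded density.

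**Keywords:** stochastic programming, duality, singular control, recession cone, transaction costs, fundamental theorem of asset pricing

**AMS Classification:** 46N10, 49N15, 90C15, 91G15, 93E20

## 1. Introduction

The duality theory of a stochastic program turns on whether nearly feasible decisions can escape to infinity. The basic classical theorem [23] prevents this by assuming bounded constraint sets. Korf [18] showed that, for one finite-dimensional decision, it is enough that the recession cone of the feasible set be a subspace. She called this *direction-free feasibility*. From it she obtained duality with multipliers in $\mathcal L^\infty$, and the one-period case of the Dalang–Morton–Willinger theorem [6], in which absence of arbitrage yields a martingale measure with bounded density. She proposed extensions to several stages and to continuous time. Finitely many stages were treated by Pennanen and Perkkiö [20]. This paper treats continuous time, for singular controls.

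The obstacle is the doubling strategy [16]. With unboundedly many occasions to act, a controller can bury a failed attempt under a much larger one. Existing continuous-time theories bound the controls through growth conditions [3, 13], or through a credit limit together with a price system or a condition on limits of arbitrages [2, 4, 12, 19]. We instead build doubling into the notion of a direction.

Let $(\Omega,\mathcal F,P)$ be complete, with a filtration $(\mathcal F_t)_{0\le t\le T}$ satisfying the usual conditions. Vector inequalities are componentwise, and $|\cdot|$ is the $\ell^1$ norm. Let $\mathcal H$ be the cone of nondecreasing paths $x:[0,T]\to\mathbb R^n_+$ with $x_0=0$; no one-sided continuity is required. A *strategy* is a predictable process with paths in $\mathcal H$, and $\mathcal X$ is the set of strategies. The problem is

$$\text{minimize } Ef_0(x)\quad\text{so that}\quad x\in\mathcal X,\quad f_i(x)\le 0\ \text{ a.s.},\quad i=1,\dots,m. \tag{$\mathcal P$}$$

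The standing assumptions are as follows. There are stopping times $\theta_1=T,\theta_2,\dots$ with values in $[0,T]$ such that

$$f_i(\omega,x)=F_i(\omega,x_\theta),\qquad x_\theta:=(x_{\theta_l(\omega)})_{l\ge1}\in(\mathbb R^n)^{\mathbb N}.$$

We call $x_\theta$ the *record* of $x$. Each $F_i$ is jointly measurable with values in $(-\infty,\infty]$, and $F_i(\omega,\cdot)$ is convex and lower semicontinuous (lsc) in the product topology. Finally, $f_0\ge -b$ for an integrable random variable $b$. This covers nonnegative lsc convex running costs, closed convex constraints at all rational times, and integrals of adapted càdlàg processes against $dx$. We call $\mathcal P$ *feasible* if some strategy meets the constraints at finite expected cost.

The dual problem is

$$\text{maximize } g(z)\quad\text{so that}\quad z\in\mathcal L^\infty_+(\Omega,\mathcal F,P;\mathbb R^m), \tag{$\mathcal D$}$$

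where

$$g(z):=\inf\Big\{E\Big[f_0(x)+\sum_{i=1}^m z_if_i(x)\Big]\ \Big|\ x\in\mathcal X,\ f_i(x)^+\in\mathcal L^1,\ i=0,\dots,m\Big\}.$$

The *recession cone* of $\mathcal P$ is

$$C(\omega):=\{v\in\mathcal H\mid f_i(\omega,x+sv)\le f_i(\omega,x)\ \text{ for all } x\in\mathcal H,\ s\ge0,\ i=0,\dots,m\}.$$

Since $\mathcal H$ contains no line, the literal analogue of the known conditions says that no nonzero strategy lies in $C$ almost surely. Example 7.6 shows that this allows a duality gap.

To strengthen it, divide time by stopping times into cells, finitely many on each path. Allow the controller to *restart*: all earlier activity is erased, but a nonzero action must be taken in the current cell. We call $\mathcal P$ *direction-free* if, on some partition, the controller cannot start with positive probability and ensure that the last attempt has the cell increments of a path in $C$. Definition 4.1 makes this precise.

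**Theorem 1.1.** *For a feasible program $\mathcal P$, the following are equivalent.*

*(a) $\mathcal P$ is direction-free.*

*(b) Every feasible program with almost surely the same recession cone has an optimal solution, and its value equals that of its dual.*

*(c) Every such program has an optimal solution.*

*In that case $\mathcal D$ has a solution if and only if the function*

$$\psi(r):=\inf\Big\{Ef_0(x)\ \Big|\ x\in\mathcal X,\ \sum_{i=1}^m Ef_i(x)^+\le r\Big\}$$

*is calm from below at $0$, that is, $\psi(r)\ge\psi(0)-Kr$ for some $K$ and all small $r>0$.*

The closest earlier result is the following sufficient condition, a case of [20, Theorem 9].

**Theorem 1.2 (Pennanen and Perkkiö).** *In finite discrete time, let $f$ be a convex normal integrand with an integrable lower bound and recession function $f^\infty$. If the adapted $x$ with $f^\infty(x,0)\le0$ a.s. form a linear space, then $u\mapsto\inf_xEf(x,u)$ is lsc on $\mathcal L^1$ and the infimum is attained.*

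Theorem 1.2 permits a nontrivial linear space of directions, which has no counterpart here. A signed control enters $\mathcal P$ through its upward and downward parts, and condition (a) requires that raising both together be costly.

The main application is to markets with friction. At cost rate $\lambda$, stocks are bought at $(1+\lambda)S$ and sold at $(1-\lambda)S$. In the next two theorems $\mathcal F=\mathcal F_T$.

**Theorem 1.3.** *Let $S$ be a continuous adapted process in $(0,\infty)^d$. The following are equivalent.*

*(a) For every $\lambda\in(0,1)$, no strategy with finitely many trades on each path is an arbitrage, even with unlimited credit.*

*(b) For every $\lambda\in(0,1)$ and every $P'\sim P$, there are $Q\sim P$ with $dQ/dP'\in\mathcal L^\infty$ and a $Q$-martingale $\tilde S$ with $(1-\lambda)S\le\tilde S\le(1+\lambda)S$.*

*In that case, for each $\lambda$, the claims superhedged from zero capital by predictable strategies of finite variation form a cone that is closed in probability.*

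Theorem 7.5 gives versions for fixed costs and for jumps. The fundamental theorems for small costs in [10, 15] restrict strategies by admissibility and do not give bounded densities. The recent theorem of Fukasawa [9] for discrete price values also uses admissibility. Closedness in probability without admissibility was known in finite discrete time [24] and under superlinear frictions [13].

A process $S$ is *sticky* [11] if $P(\sup_{t\ge\sigma}|S_t-S_\sigma|<\varepsilon\mid\mathcal F_\sigma)>0$ a.s. for all $\varepsilon>0$ and all stopping times $\sigma\le T$.

**Theorem 1.4.** *Let $S$ be a sticky adapted càdlàg process in $\mathbb R^d$ that almost surely does not jump at any given predictable time. For every $\varepsilon>0$ there are $Q\sim P$ with $dQ/dP\in\mathcal L^\infty$ and a $Q$-martingale $\tilde S$ with $\sup_t|\tilde S_t-S_t|\le\varepsilon$ a.s.*

Without the bound on the density, this was known for continuous processes [1, 14]. For jump processes, Rásonyi and Sayit [21] obtained approximation in $\mathcal L^p(Q)$ after adjoining an independent Brownian motion, and questioned whether uniform approximation is possible. The hypothesis on predictable times cannot simply be dropped (Section 7).

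Sections 2 and 3 collect preliminaries. Section 4 defines direction-free feasibility and proves a compactness theorem. Section 5 derives duality, and Section 6 proves the converse. Section 7 contains the financial results and the examples.

## 2. Recession cones and partitions

The records of the paths in $\mathcal H$ form the closed convex cone

$$H(\omega)=\{h\ge0\mid h_l=0\text{ if }\theta_l=0,\ \ h_l\le h_{l'}\text{ if }\theta_l\le\theta_{l'}\}.$$

Indeed, such an $h$ is the record of $x_t=\sup\{h_l\mid\theta_l\le t\}$, with $\sup\emptyset=0$. Membership in $C(\omega)$ depends only on the record. Write $C_\theta(\omega)$ for the set of records of $C(\omega)$.

**Lemma 2.1.** *(a) Suppose $x^j,v\in\mathcal H$, $\sup_{i,j}f_i(\omega,x^j)<\infty$, $0<c^j\to0$ and $c^jx^j_\theta\to v_\theta$. Then $v\in C(\omega)$.*

*(b) If $\mathcal P$ is feasible, then outside a null set $C_\theta$ is a closed convex cone with a dense sequence of measurable selections.*

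*Proof.* (a) The records of $(1-sc^j)x+sc^jx^j$ tend to that of $x+sv$. Convexity and lower semicontinuity give $f_i(x+sv)\le f_i(x)$.

(b) Let $\bar x$ be feasible with finite cost. By (a), applied to $\bar x+jv$, a path $v$ is in $C$ if and only if $f_i(\bar x+jv)\le f_i(\bar x)$ for all $i$ and all $j\in\mathbb N$. So the convex cone $C_\theta$ is closed and has a measurable graph. On a complete probability space, a mapping with measurable graph and nonempty closed values in a Polish space has a dense sequence of measurable selections [5, Theorem III.30]. ∎

A *partition* is a nondecreasing sequence of stopping times $0=\tau_0,\tau_1,\dots$ in $[0,T]$ that increases strictly until it reaches $T$, at a finite random index $N$. Its $k$th *cell* is $(\tau_{k-1},\tau_k]$, and

$$\Delta_kx:=x_{\tau_k}-x_{\tau_{k-1}}.$$

No bound on $N$ is assumed.

## 3. Convex combinations and predictable sets

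This section recalls the tools that we use. *Forward convex combinations* of a sequence $(Y^j)$ are elements $\hat Y^j\in\operatorname{conv}\{Y^j,Y^{j+1},\dots\}$ with deterministic weights. They preserve almost sure limits.

**Lemma 3.1** ([7, Lemma A1.1] and a diagonal argument). *Given countably many sequences of finite nonnegative random variables, there are forward convex combinations, with common weights, along which each converges a.s. in $[0,\infty]$.*

**Theorem 3.2** (Kreps–Yan; see [17, 25]). *Let $\nu$ be a finite measure. Let $\mathcal K\subset\mathcal L^1(\nu;\mathbb R^d)$ be a closed convex cone that contains $-\mathcal L^1_+$ and meets $\mathcal L^1_+$ only at $0$. Then some $z\in\mathcal L^\infty$ with strictly positive components satisfies $\int z\cdot G\,d\nu\le0$ for all $G\in\mathcal K$.*

The following facts are in [8, Chapters IV and VI].

* If $h$ is predictable and $\tau\le T$ is a stopping time, then $h_{\cdot\wedge\tau}$ is predictable and $h_\tau$ is $\mathcal F_{\tau-}$-measurable. Every $\mathcal F_{\tau-}$-measurable vector is of this form. If $Y$ is $\mathcal F_\tau$-measurable, then $Y1_{(\tau,T]}$ is predictable.
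* If $Y$ is integrable and $M_t=E[Y\mid\mathcal F_t]$ is càdlàg, the predictable projection of the constant process $Y$ is $M_-$. Thus $E[Y\mid\mathcal F_{\sigma-}]=M_{\sigma-}$ on $\{\sigma\le T\}$ for predictable $\sigma$.
* A stopping time with predictable graph is predictable.

Call a predictable set $\Lambda\subset\Omega\times(0,T]$ *final* if its indicator is nondecreasing in time. We write $t\in\Lambda$ for $(\omega,t)\in\Lambda$. The entrance time $\sigma$ of $\Lambda$ is a stopping time. Its restriction to $\{\sigma\in\Lambda\}$ is predictable, since the graph of that restriction is $\Lambda\setminus(\sigma,T]$.

## 4. Direction-free feasibility

**Definition 4.1.** A *restart strategy* on a partition consists of the following, for each $k\ge1$:

1. a predictable nondecreasing process $\xi^k$ with values in $[0,\infty]^n$, zero on $[0,\tau_{k-1}]$ and constant on $[\tau_k,T]$;
2. an $\mathcal F_{\tau_k-}$-measurable vector $\zeta_k\in\mathbb R^n_+$ such that, with $R_k:=\{|\xi^k_T|=\infty\}$, we have $\zeta_k=\xi^k_T$ off $R_k$ and $|\zeta_k|=1$ on $R_k$.

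On $R:=\bigcup_kR_k$, let $\kappa\le N$ be the last $k$ for which $R_k$ occurs, and put $\bar\zeta_k:=\zeta_k1_{\{k\ge\kappa\}}$. The restart strategy is a *direction* if $P(R)>0$ and, for almost every $\omega\in R$, there is $v\in C(\omega)$ with $\Delta_kv=\bar\zeta_k$ for all $k$.

The program is *direction-free* if some partition carries no direction.

Thus $\xi^k$ is the activity in cell $k$, and its explosion signals a restart. The *launch set* $\Lambda:=\bigcup_k\{|\xi^k|=\infty\}$ is final, and $R=\{T\in\Lambda\}$. No measurability is asked of $v$, and the definition involves $\mathcal P$ only through $C$. A nonzero strategy lying in $C$ gives a direction on every partition: restart once, in the first cell where it moves, and normalize.

The next proof uses normalization of an unbounded sequence, as in the discrete-time argument of [17]. Here the normalization is repeated forward in time, with no bound on the number of repetitions.

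**Theorem 4.2.** *Suppose $\mathcal P$ is direction-free. Let $x^j\in\mathcal X$ satisfy $\alpha:=\sup_{i,j}f_i(x^j)<\infty$ a.s. Then there are forward convex combinations of $(x^j)$ whose records converge a.s. to the record of a strategy.*

*Proof.* By Lemma 3.1 and convexity, we may assume that $x^j_{\theta_l}$ converges a.s. in $[0,\infty]^n$ for every $l$. The process $x:=\liminf_jx^j$ is predictable and nondecreasing, and has the limiting record. It remains to show that $x_T$ is finite a.s.

Fix a partition that carries no direction. We construct a restart strategy and, at each stage $k\ge0$, a sequence of pairs $(c^j,w^j)$ with these properties almost surely.

(i) $c^j>0$, the paths of $w^j$ are in $\mathcal H$, and $f_i(w^j/c^j)\le\alpha$ for all $i$.

(ii) The process $w^j-w^j_{\cdot\wedge\tau_k}$ is predictable.

(iii) Off $R_1\cup\dots\cup R_k$, we have $c^j=1$, the $w^j$ are forward convex combinations of the $x^j$, and $\Delta_lw^j\to\zeta_l$ for $l\le k$.

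(iv) On $R_1\cup\dots\cup R_k$, we have $c^j\to0$. For $l\le k$, $\Delta_lw^j$ tends to $0$ if one of $R_{l+1},\dots,R_k$ occurs, and to $\zeta_l$ otherwise.

At stage $0$ take $(1,x^j)$. All four properties survive forward convex combinations of the pairs. For (i), this holds because the new ratio $w/c$ is, on each path, a convex combination of the old ratios.

Suppose stage $k-1$ is complete. By Lemma 3.1, assume that $\Delta_kw^j$ converges a.s. in $[0,\infty]^n$. Put

$$\xi^k_t:=\liminf_j\,(w^j_{t\wedge\tau_k}-w^j_{t\wedge\tau_{k-1}}),$$

which is predictable by (ii). This defines $R_k\in\mathcal F_{\tau_k-}$. Divide the pair $(c^j,w^j)$ by the $\mathcal F_{\tau_k-}$-measurable variable $1+1_{R_k}|\Delta_kw^j|$. Then (i) persists, and (ii) holds at stage $k$.

Nothing has changed off $R_k$. On $R_k$ we now have $c^j\to0$, $\Delta_lw^j\to0$ for $l<k$, and $|\Delta_kw^j|\to1$. Apply Lemma 3.1 again, so that $\Delta_kw^j$ converges a.s., and call the limit $\zeta_k$. It is $\mathcal F_{\tau_k-}$-measurable and equals $\xi^k_T$ off $R_k$. It has norm one on $R_k$, because the norm is linear on $\mathbb R^n_+$. This completes stage $k$.

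Fix $\omega$ outside the countably many exceptional null sets, and use the pairs of stage $N(\omega)$. All their increments converge, so $w^j_T(\omega)$ has a finite limit. If $\omega\in R$, Helly's selection theorem gives a subsequence of $w^j(\omega)$ converging pointwise to some $v\in\mathcal H$. By (iv), $\Delta_kv=\bar\zeta_k$. By (i), (iv) and Lemma 2.1(a), $v\in C(\omega)$.

Since the partition carries no direction, $P(R)=0$. Off $R$, property (iii) gives $x_T=\lim_jw^j_T$, which is finite. ∎

For the converse results we need to imitate restarts by ordinary strategies. This is where doubling appears.

**Lemma 4.3.** *Given a restart strategy and $\varepsilon\in(0,1)$, there are $x\in\mathcal X$, vanishing off the launch set, and a random variable $\mu$, with $\mu\ge1$ on $R$, such that*

$$\sum_k|\Delta_kx/\mu-\bar\zeta_k|\le\varepsilon \tag{1}$$

*on $R$, outside an event of probability less than $\varepsilon$.*

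*Proof.* Fix $k$, and choose a constant $L_k$ with $P(|\zeta_k|>L_k)<\varepsilon2^{-k-1}$.

On $R_k$, the vector $\zeta_k$ is the value at $\tau_k$ of a predictable process in the unit simplex. The predictable rectangles generate the predictable $\sigma$-field. Approximating in measure under the law of $(\omega,\tau_k(\omega))$, we therefore find a deterministic grid $0=t_0<\dots<t_p=T$ and a process $h=\sum_lh_l1_{(t_{l-1},t_l]}$ with

$$P\big(R_k\cap\{|h_{\tau_k}-\zeta_k|>\varepsilon/3\}\big)<\varepsilon2^{-k-1}.$$

Here each $h_l$ is $\mathcal F_{t_{l-1}}$-measurable and lies in the simplex. Put

$$\gamma^k:=\sum_{l=1}^p(6/\varepsilon)^l\,h_l\,1_{(t_{l-1},T]}.$$

This is a strategy. For $t>0$ it satisfies $|\gamma^k_t|\ge1$, and $\gamma^k_t/|\gamma^k_t|$ is within $\varepsilon/3$ of $h_t$.

Start with $x_0=0$ and $\mu_0=0$. For $t$ in cell $k$, define

$$M_k:=(3/\varepsilon)\big(1+|x_{\tau_{k-1}}|+nL_k\mu_{k-1}\big),$$

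$$x_t:=x_{\tau_{k-1}}+\mu_{k-1}(\xi^k_t\wedge L_k)+M_k\gamma^k_t1_{\{|\xi^k_t|=\infty\}}. \tag{2}$$

Set $\mu_k:=M_k|\gamma^k_{\tau_k}|$ on $R_k$, and $\mu_k:=\mu_{k-1}$ elsewhere. The coefficients in (2) are $\mathcal F_{\tau_{k-1}}$-measurable, and each path has finitely many cells. So $x$ is a strategy, and it vanishes off the launch set.

On $R$ let $\mu:=\mu_\kappa\ge M_\kappa\ge1$, and discard the exceptional events above. At $t=\tau_\kappa$, the first two terms of (2) have total norm at most $\varepsilon\mu/3$. The third, divided by $\mu$, is within $2\varepsilon/3$ of $\zeta_\kappa$. For $k>\kappa$ we have $\Delta_kx=\mu\zeta_k$. This proves (1). ∎

## 5. Duality theorems

For $u\in\mathcal L^1(\mathbb R^m)$, define the value function

$$\varphi(u):=\inf\{Ef_0(x)\mid x\in\mathcal X,\ f_i(x)\le u_i\text{ a.s.},\ i=1,\dots,m\}.$$

It is convex, nonincreasing and bounded below. The passage from compactness to duality follows the usual route [20, 22].

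**Theorem 5.1.** *If $\mathcal P$ is feasible and direction-free, then $\varphi$ is lsc on $\mathcal L^1$ and $\min\mathcal P=\sup\mathcal D$.*

*Proof.* Let $u^j\to u$ with $\beta:=\liminf\varphi(u^j)<\infty$. Along a subsequence, $u^j\to u$ a.s. and there are $x^j$ feasible for $u^j$ with $Ef_0(x^j)\to\beta$.

Apply Lemma 3.1 and Fatou's lemma to $f_0(x^j)+b$. Forward convex combinations of the variables $f_0(x^j)$ then converge a.s. to a finite $Y$ with $EY\le\beta$. The same combinations $\hat x^j$ of the strategies satisfy

$$\limsup_jf_0(\hat x^j)\le Y,\qquad\limsup_jf_i(\hat x^j)\le u_i.$$

Theorem 4.2, with convexity and lower semicontinuity, gives a strategy $x$ with $f_0(x)\le Y$ and $f_i(x)\le u_i$. So $\varphi$ is lsc. Taking $u^j=0$ shows that $\mathcal P$ has a solution.

The biconjugate theorem now gives

$$\varphi(0)=\sup_{z\in\mathcal L^\infty}\ \inf_{u\in\mathcal L^1}\{\varphi(u)+E[z\cdot u]\}.$$

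The inner infimum is $-\infty$ unless $z\ge0$. For $z\ge0$ it equals $g(z)$: for each $x$ allowed in the definition of $g$, take $u_i=f_i(x)\vee(-l)$ and let $l\to\infty$. ∎

**Theorem 5.2.** *Under the same assumptions, $\mathcal D$ has a solution with $\max_i\|z_i\|_\infty\le K$ if and only if $\psi(r)\ge\psi(0)-Kr$ for all small $r>0$.*

*Proof.* We have $\psi(r)=\inf\{\varphi(u)\mid E|u|\le r\}$, and $\psi$ is convex. So the stated inequality is equivalent to $\varphi(u)\ge\varphi(0)-KE|u|$ for all $u$.

By the preceding proof, $z$ solves $\mathcal D$ exactly when $\varphi(u)\ge\varphi(0)-E[z\cdot u]$ for all $u$. This gives necessity. For sufficiency, separate the epigraph of $\varphi$ from the open convex set $\{(u,s)\mid s<\varphi(0)-KE|u|\}$. The separating hyperplane is not vertical, and its slope has norm at most $K$. ∎

## 6. The necessity of direction-free feasibility

**Theorem 6.1.** *Let $\mathcal P$ be feasible. If every feasible program with almost surely the same recession cone has a solution, then $\mathcal P$ is direction-free.*

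*Proof.* For $j\ge1$ put

$$r_j(\omega,h):=\inf_{c\in C_\theta(\omega)}\max_{l\le j}|h_l-c_l|,\qquad C_j(\omega):=\{x\in\mathcal H\mid r_j(\omega,x_\theta)\le|x_T|/j\}.$$

By Lemma 2.1(b), $r_j$ is measurable in $\omega$, and continuous and sublinear in $h$. The $C_j$ are decreasing convex cones with intersection $C$.

Consider the events $\Gamma$ with the following property: for every $\varepsilon>0$ there is a strategy $x$ with

$$P(x\notin C_j)<\varepsilon,\qquad P(\Gamma\cap\{x=0\})<\varepsilon. \tag{3}$$

Adding strategies shows that this class is closed under finite unions, and approximation in probability extends this to countable unions. So it has a largest member $\Gamma_j$, up to null sets. These events decrease with $j$.

*Step 1: $P(\Gamma_j)\to0$.* Suppose $P(\Gamma_j)>2\delta>0$ for all $j$. By (3) and scaling, there are strategies $x^j$ with

$$P(x^j\notin C_j)<2^{-j},\qquad P(|x^j_T|>4^j)>\delta.$$

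The event $\Omega_0:=\limsup_j\{|x^j_T|>4^j\}$ has probability at least $\delta$. Let

$$D(\omega):=\operatorname{cl}\big(\operatorname{conv}\{0,x^1_\theta,x^2_\theta,\dots\}+C_\theta(\omega)\big)\subset H(\omega).$$

This set has a dense sequence of measurable selections, and hence a measurable graph. Consider the program with cost $1_{\Omega_0}e^{-|x_T|}$ and one constraint function, equal to $0$ if $x_\theta\in D$ and to $+\infty$ otherwise. It satisfies the standing assumptions and is feasible.

Its recession cone contains $C$. Conversely, let $v$ be in its recession cone, so that $sv_\theta\in D$ for all $s\ge0$. By Borel–Cantelli, almost surely, for all large $j$ we have $x^l\in C_j$ for every $l\ge j$. For such $j$, the function $r_j(h)-|h_1|/j$, which is continuous and sublinear on $H$, is bounded above on $D$. It is therefore nonpositive at $v_\theta$. So $v\in C_j$ for all large $j$, and $v\in C$.

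The strategies $\sum_{j\le J}2^{-j}x^j$ are feasible, and their terminal norms tend to infinity on $\Omega_0$. So the value of this program is $0$. It is not attained, contrary to the hypothesis.

*Step 2: the partition.* Let $M^j_t:=P(\Gamma_j\mid\mathcal F_t)$, taken càdlàg. Put $\sigma_0:=0$ and

$$\sigma_j:=\inf\{t\mid M^j_t>1/2\}\wedge T.$$

These times increase with $j$, and $P(\sigma_j<T)\le2P(\Gamma_j)$ by Doob's inequality. So almost surely $\sigma_j=T$ for all large $j$. Hence only finitely many of the stopping times

$$\sigma_j,\qquad\theta_j\vee\sigma_{j-1}\qquad(j\ge1)$$

are smaller than $T$ on almost every path. Their distinct values, listed in increasing order together with $0$, form a partition.

*Step 3: this partition carries no direction.* Suppose it carries one, with launch set $\Lambda$. The events $E_j:=\{\sigma_{j-1}\notin\Lambda,\ \sigma_j\in\Lambda\}$ cover $R$ a.s. Fix $j$ with $P(E_j)>0$.

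Let $\Lambda'$ agree with $\Lambda$ on $E_j$ and be empty elsewhere. It is final, because

$$1_{\Lambda'}(t)=1_\Lambda(t\wedge\sigma_j)-1_\Lambda(t\wedge\sigma_{j-1}).$$

Take $x$ and $\mu$ from Lemma 4.3, with $\varepsilon\le1/(j+1)$. The strategy $x1_{\Lambda'}$ equals $x$ on $E_j$ and vanishes elsewhere.

Consider $\omega\in E_j$ at which (1) holds and there is $v\in C(\omega)$ with increments $\bar\zeta_k$. Both $x$ and $v$ vanish on $[0,\sigma_{j-1}]$, since $\sigma_{j-1}$ is a partition point outside $\Lambda$. If $l\le j$ and $\theta_l>\sigma_{j-1}$, then $\theta_l=\theta_l\vee\sigma_{l-1}$ is a partition point, so $|x_{\theta_l}-\mu v_{\theta_l}|\le\varepsilon\mu$. Consequently

$$r_j(x_\theta)\le\varepsilon\mu,\qquad|x_T|\ge(1-\varepsilon)\mu,$$

and $0\ne x\in C_j$. Thus $E_j$ has property (3), and $E_j\subset\Gamma_j$ a.s.

It follows that $1_{\Lambda'}\le1_{\Gamma_j}$. Taking predictable projections gives $M^j_{t-}=1$ for all $t\in\Lambda'$, almost surely. Every such $t$ is then strictly later than $\sigma_j$. But $\sigma_j\in\Lambda'$ on $E_j$, a contradiction. ∎

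*Proof of Theorem 1.1.* Condition (a) depends only on $C$, so Theorem 5.1 gives (a) ⇒ (b). The implication (b) ⇒ (c) is immediate, and (c) ⇒ (a) is Theorem 6.1. The last assertion is Theorem 5.2. ∎

## 7. The fundamental theorem of asset pricing

A *market* is an adapted càdlàg process $A$ of $d\times n$ matrices. Column $A^i_t$ is the change in the holdings of the $d$ assets caused by one unit of transaction $i$ at time $t$. Bid–ask models and the currency model of [4] have this form. We assume $\mathcal F=\mathcal F_T$. We also assume $\mathcal F_{T-}=\mathcal F_T$ and $A_{T-}=A_T$, which can be arranged by appending a period in which nothing changes.

The terminal holdings are $V_A(x):=\int A\,dx$. For a step path equal to $B_k$ on $[t_{k-1},t_k)$, this means $\sum_kB_k(x_{t_k}-x_{t_{k-1}})$. The definition extends to càdlàg paths by uniform approximation and is monotone in $A$. As in [4], a left jump of $x$ is executed at $A_{t-}$ and a right jump at $A_t$.

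Include among the $\theta_l$ the successive times at which $A$ moves by more than $1/p$, for each $p\in\mathbb N$. Then $V_A$ is a measurable function of the record, continuous and linear on $H(\omega)$.

We use the following terms.

* The market is *direction-free* if the program with zero cost and constraint $V_A(x)\ge0$ is. Its recession cone is $\{v\mid V_A(v)\ge0\}$.
* An *arbitrage* is a strategy with $V_A(x)\ge0$ a.s. and $P(V_A(x)\ne0)>0$. No credit limit is imposed.
* A *simple* strategy makes $\mathcal F_{\tau_k}$-measurable trades $y_k\ge0$ at the points of a partition, so that $V_A(x)=\sum_{k\le N}A_{\tau_k}y_k$. The trade at $T$ is a left jump, and the others are right jumps.
* A *price system* is a càdlàg martingale $Z$ in $(0,\infty)^d$ with $Z_t\cdot A^i_t\le0$ for all $i$ and $t$.
* The market has *small price systems* if, for every random variable $\eta>0$, it has one with $|Z_T|\le\eta$.

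We write $A\prec A'$ if, on almost every path, all entries of $A'-A$ are positive and bounded away from zero. A scalar added to a matrix is added to every entry, and $\mathbf 1$ is the vector of ones. Let $\|A\|$ be the supremum over time of the absolute entries of $A$.

**Lemma 7.1.** *If $A\prec A'$, there are a partition, $\mathcal F_{\tau_{k-1}}$-measurable matrices $B_k$, and $\mathcal F_{\tau_{k-1}}$-measurable numbers $s_k>0$ such that*

$$A_t\le B_k,\qquad B_k+s_k\le A'_t\qquad\text{for }\tau_{k-1}\le t<\tau_k. \tag{4}$$

*Proof.* Let $3s_k$ be the least entry of $A'-A$ at $\tau_{k-1}$, and put $B_k:=A_{\tau_{k-1}}+s_k$. Let $\tau_k$ be the infimum of the later times at which an entry of $A$ or $A'$ has moved by more than $s_k$, capped at $T$. The paths are càdlàg and $\inf_ks_k>0$, so $T$ is reached in finitely many steps. ∎

**Lemma 7.2.** *If $Z$ is a price system for $A$ and $|Z_T|(1+\|A\|)|x_T|$ is integrable, then $E[Z_T\cdot V_A(x)]\le0$.*

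*Proof.* Apply Lemma 7.1 to $A-\varepsilon\prec A$. Then

$$V_A(x)\le\sum_kB_k\Delta_kx+\varepsilon|x_T|\mathbf 1.$$

Let $a$ be a column of $B_k$, and let $y$ be the corresponding component of $x_{\cdot\wedge\tau_k}-x_{\cdot\wedge\tau_{k-1}}$. By dominated convergence, it suffices to prove $E[(Z_T\cdot a)y_T]\le0$, and we may replace $a$ by $a1_{\{|a|\le L\}}$. Note that $Z_t\cdot a\le0$ on $[\tau_{k-1},\tau_k)$.

For $s>0$, let $\sigma$ be the entrance time of the final set $\Lambda=\{y>s\}$. On $\{\sigma<\infty,\ \sigma\notin\Lambda\}$ we have $\tau_{k-1}\le\sigma<\tau_k$. On $\{\sigma\in\Lambda\}$ we have $\tau_{k-1}<\sigma\le\tau_k$. Optional and predictable stopping give

$$E\big[(Z_T\cdot a)1_{\{y_T>s\}}\big]=E\big[(Z_\sigma\cdot a)1_{\{\sigma<\infty,\,\sigma\notin\Lambda\}}\big]+E\big[(Z_{\sigma-}\cdot a)1_{\{\sigma\in\Lambda\}}\big]\le0.$$

Integrate over $s$. ∎

**Theorem 7.3.** *Let $A$ be direction-free. Then it has no arbitrage, it has small price systems, and the cone*

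$$\mathcal K:=\{G\in\mathcal L^0(\mathbb R^d)\mid G\le V_A(x)\text{ for some }x\in\mathcal X\}$$

*is closed in probability. Moreover, $G\in\mathcal K$ if and only if there is a random variable $\eta>0$ with $E[\eta|G|]<\infty$ such that $E[Z_T\cdot G]\le0$ for every price system with $|Z_T|\le\eta$.*

*Proof.* If $G^j\le V_A(x^j)$ and $G^j\to G$ a.s., Theorem 4.2 gives a strategy with $G\le V_A(x)$. So $\mathcal K$ is closed. If $V_A(x)\ge0$, the same theorem applied to $(jx)_j$ forces $x=0$. So there is no arbitrage.

Let $0<\eta\le1$, and apply Theorem 3.2 to $\mathcal K\cap\mathcal L^1(\eta\,dP)$. Scale the resulting $z$ so that $|z|\le1$, and put $Z_t:=E[\eta z\mid\mathcal F_t]$. For $t<T$, the cone contains $1_\Gamma A^i_t$ for every $\Gamma\in\mathcal F_t$ on which $A_t$ is bounded. Hence $Z_t\cdot A^i_t\le0$. Right continuity, and continuity at $T$, extend this to all times simultaneously. So $Z$ is a price system with $|Z_T|\le\eta$.

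If $G\le V_A(x)$, choose $\eta$ so small that $\eta|G|$ is integrable and Lemma 7.2 applies. Conversely, let $G\notin\mathcal K$ and $E[\eta|G|]<\infty$, where we may assume $\eta\le1$. Separation in $\mathcal L^1(\eta\,dP)$ gives a bounded $z'\ge0$ that is nonpositive on the cone and has $E[\eta z'\cdot G]>0$. Adding a small multiple of $z$ and scaling, we obtain a price system with $|Z_T|\le\eta$ and $E[Z_T\cdot G]>0$. ∎

**Lemma 7.4.** *Let $A\prec A'$. Then $A$ is direction-free if either*

*(i) $A'$ is continuous and has no simple arbitrage, or*

*(ii) $A'$ has small price systems.*

*Proof.* Suppose the partition of Lemma 7.1 carries a direction for $A$. By (4), $\sum_kB_k\bar\zeta_k\ge0$ on $R$. Since $|\zeta_\kappa|=1$,

$$\sum_k(B_k+s_k)\bar\zeta_k\ge s_\kappa\mathbf 1\quad\text{on }R. \tag{5}$$

(i) By continuity, $A'_{\tau_k}\ge B_k+s_k$ for $1\le k\le N$. In the market $A'$, trade $\mu_k\zeta_k$ at time $\tau_k$. Here $\mu_0:=0$, $\mu_k:=\mu_{k-1}$ off $R_k$, and

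$$\mu_k:=\frac1{s_k}\Big(1+\Big|\sum_{1\le l<k}\mu_lA'_{\tau_l}\zeta_l\Big|\Big)\quad\text{on }R_k.$$

This strategy is simple, and it does not trade off $R$. On $R$, the trades from $\tau_\kappa$ onward yield at least $\mu_\kappa s_\kappa\mathbf 1$ by (5). This covers all earlier debts and leaves at least $\mathbf 1$. So the strategy is an arbitrage, a contradiction.

(ii) Take $x^j$ and $\mu^j$ from Lemma 4.3 with $\varepsilon=2^{-j}$. Off $R$ we have $x^j=0$. By Borel–Cantelli, $\Delta_kx^j/\mu^j\to\bar\zeta_k$ a.s. on $R$. Since $\mu^j\ge1$ there, (4) and (5) give

$$V_{A'}(x^j)\ge\tfrac12s_\kappa\mathbf 1\quad\text{for all large }j,\text{ a.s. on }R.$$

In particular $Y_0:=\sup_j|V_{A'}(x^j)^-|$ is finite. Put $Y_j:=(1+\|A'\|)|x^j_T|$ for $j\ge1$. Choose constants $c_j>0$ with $\sum_{j\ge0}c_jY_j<\infty$ a.s., and take a price system for $A'$ with $|Z_T|\le(1+\sum_jc_jY_j)^{-1}$. Fatou's lemma and Lemma 7.2 give

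$$0<E\big[\liminf_jZ_T\cdot V_{A'}(x^j)\big]\le\liminf_jE[Z_T\cdot V_{A'}(x^j)]\le0,$$

again a contradiction. ∎

The passage to a slightly more favorable market in the next theorem follows the robust no-arbitrage idea of [24]; see also [12].

**Theorem 7.5.** *For any market $A$, the following are equivalent.*

*(a) Some $A'\succ A$ is direction-free.*

*(b) Some $A'\succ A$ has small price systems.*

*If $A$ is continuous, and $A'$ is required to be continuous in (a) and (b), both are equivalent to:*

*(c) Some continuous $A'\succ A$ has no simple arbitrage.*

*Each condition implies the conclusions of Theorem 7.3 for $A$.*

*Proof.* By Theorem 7.3, a market $A'$ as in (a) has small price systems and no arbitrage. Under (b) or (c), Lemma 7.4 shows that both $(A+A')/2$ and $A$ are direction-free. ∎

*Proof of Theorem 1.3.* Let asset $0$ be cash. The market $A^\lambda$ has columns $e_i-(1+\lambda)S^ie_0$ and $-e_i+(1-\lambda)S^ie_0$.

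Its price systems correspond, up to scaling, to the pairs $(Q,\tilde S)$ with $\tilde S$ a $Q$-martingale in the spread, through $dQ/dP=Z^0_T/EZ^0_T$ and $\tilde S^i=Z^i/Z^0$. Condition (b) says that every $A^\lambda$ has small price systems. To see this, take $\eta=dP'/dP$ in one direction, and $dP'/dP$ proportional to $(\eta\wedge1)/(1+2|S_T|)$ in the other.

Put

$$s:=\frac{\lambda\min_iS^i}{2(1+2|S|)},\qquad A':=A^\lambda+s.$$

Then $A'$ is continuous and $A'\succ A^\lambda$. Each transaction of $A'$ is dominated in $A^{\lambda/2}$ by making the same trade and buying $s$ more units of every stock. So a simple arbitrage for $A'$ gives one for $A^{\lambda/2}$, and every price system for $A^{\lambda/2}$ is one for $A'$.

By Lemma 7.4, either condition of the theorem at rate $\lambda/2$ makes $A^\lambda$ direction-free. Theorem 7.3 then gives both conditions, and closedness, at rate $\lambda$. ∎

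*Proof of Theorem 1.4.* Replace $S$ by $(1+S^+,1+S^-)$, which satisfies the same hypotheses. We may thus assume $S\ge\mathbf 1$, and it suffices to approximate each component within an arbitrary $\varepsilon>0$. Consider the market with columns $e_i-(S^i+\varepsilon)e_0$ and $-e_i+(S^i-\varepsilon)e_0$. By Theorem 7.3 and the correspondence just described, it is enough to show that this market is direction-free.

Choose a partition with $|S_t-S_{\tau_{k-1}}|\le\varepsilon/4$ on $[\tau_{k-1},\tau_k)$. Suppose it carries a direction, and let $\sigma$ be the entrance time of the launch set $\Lambda$. By stickiness, with positive probability $R$ occurs and $S$ stays within $\varepsilon/4$ of $S_\sigma$ after $\sigma$.

On that event, let $k$ be the first cell with a restart, so that $\tau_{k-1}\le\sigma\le\tau_k$. If $\sigma=\tau_k$, then $\sigma\in\Lambda$, and so $S_\sigma=S_{\sigma-}$ by the hypothesis on predictable times. In every case $|S_t-S_\sigma|\le\varepsilon/2$ for all $t\ge\tau_{k-1}$. The path $v$ of Definition 4.1 vanishes up to $\tau_{k-1}$. Hence

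$$(1,S_\sigma)\cdot V_A(v)\le-\tfrac\varepsilon2|v_T|<0,$$

which contradicts $V_A(v)\ge0$. ∎

**Remark.** Stickiness alone is not enough. Toss independent coins at times increasing strictly to $T$, each with positive probability of tails, such that all are heads with positive probability. Use their natural filtration. Let $S=0$ before $T$, and let $S_T$ indicate that all are heads. Then $S$ is sticky. But $\mathcal F_T=\mathcal F_{T-}$, so no martingale under an equivalent measure jumps at $T$, and none stays within $1/3$ of $S$.

The next example shows that restarts cannot be removed from Theorem 1.1. It also shows that the equivalence with (c) in Theorem 7.5 fails once jumps are allowed.

**Example 7.6.** Let $\Omega=\{q_1,q_2,\dots\}\subset(0,1)$, where the points of even index and those of odd index are both dense. Let $P(\{q_l\})=3\cdot4^{-l}$, $\tau(\omega)=\omega$ and $T=1$, with the filtration generated by $1_{\{\tau\le t\}}$. Put

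$$S_t=10+J1_{\{\tau\le t\}},\qquad J(q_l)=4(-1)^l.$$

In the market $A$, the stock is bought at $S+1$ and sold at $S-1$. Let $A':=A+1/30$.

Every strategy $x$ agrees on $[0,\tau]$ with a deterministic nondecreasing function $y$ on $[0,1)$. With $h:=y^1-y^2$,

$$(1,S_T)\cdot V_{A'}(x)\le Jh_\tau-|x_T|/2.$$

Suppose $V_{A'}(x)\ge0$. Then $(-1)^lh_{q_l}\ge|y_{q_l}|/8$ for all $l$. If $y_t\ne0$ for some $t<1$, density makes $h$ oscillate by a fixed amount in every subinterval of $(t,1)$. This is impossible for a difference of monotone functions. So $y=0$, and then $x=0$. Thus even $A'$ has no nonzero strategy in its recession cone.

Now arrange $q_1,\dots,q_L$ in time order. At the $r$th of them, say $q_l$, open a position of $(-1)^l2^r$ shares by a left jump and close it by a right jump. Open no position after $\tau$. In the market $A$, this round trip earns $2^{r+1}$ if $\tau=q_l$ and loses $2^{r+1}$ otherwise.

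The terminal cash $W_L$ therefore equals $4$ on $\{q_1,\dots,q_L\}$. On the complement, which has probability $4^{-L}$, we have $|W_L|\le2^{L+2}$. So $W_L\to4$ in $\mathcal L^1$, and by Lemma 7.2 the market $A$ has no bounded price system.

Finally, minimize $E(4-V^0_A(x))^+$ subject to $V_A(x)\ge0$, where $V_A^0$ is terminal cash. Only $x=0$ is feasible, so $\min\mathcal P=4$. The strategies above give $g(z)\le0$ for every $z\in\mathcal L^\infty_+$, and $g(0)=0$. Hence $\sup\mathcal D=0$.

Without friction, the conclusion of Theorem 1.3(b) forces the price to be piecewise constant.

**Theorem 7.7.** *Let $S$ be a real adapted càdlàg process. Suppose that for every $P'\sim P$ it is a martingale under some $Q\sim P$ with $dQ/dP'\in\mathcal L^\infty$. Then almost every path of $S$ is a step function with finitely many jumps.*

*Proof.* Let $N_p$ be the number of nonzero increments of $S$ on the $p$th dyadic grid. It increases with $p$. By right continuity, it suffices to show that $\Gamma:=\{N_p\to\infty\}$ is null.

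Given $r$, choose $p$ with $P(\Gamma\cap\{N_p<2r\})\le2^{-r}$, and denote the increments on that grid by $D_l$. Successively choose constants $c_l>0$ so that, outside an event of probability at most $2^{-r}$,

$$c_l|D_l|\ge1+\sum_{l'<l}c_{l'}|D_{l'}|\quad\text{whenever }D_l\ne0.$$

Wait for $r$ nonzero increments. Then hold $\pm c_l$ shares on interval $l$, and stop at the first grid time when the gain is at least $1$. One correct sign on a nonzero increment suffices. Averaging over independent fair signs, we find deterministic signs for which the gain $W_r$ satisfies

$$P(\Gamma\cap\{W_r<1\})\le3\cdot2^{-r}.$$

Off $\Gamma$, we have $W_r=0$ for large $r$. So almost surely $W_r\ge1_\Gamma$ for all large $r$, and $Y:=\sup_rW_r^-$ is finite. Take $dP'/dP$ proportional to $1/(1+Y)$. Then $Y$ is $Q$-integrable, and Fatou's lemma gives $Q(\Gamma)\le\liminf_rE_QW_r=0$. ∎

Thus a nonconstant continuous price never has the full bounded-density property of discrete time. Under the no-arbitrage condition of Theorem 1.3, an arbitrarily small spread restores it.
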